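# Proxy-FL: Near-Tight Budgets for Privacy Contracts in Convex Federated Learning over Every $\ell_p$ Ball

Claude

*Autonomous unpublished manuscript*

***Abstract*— A federated learning server that pays for privacy also pays an information rent, because workers can overstate their privacy preferences. We determine the least expected budget for excess loss $\alpha$ over all truthful mechanisms and all interactive protocols, up to a factor $\mathrm{polylog}(d/\alpha)$ in the budget and a constant factor in $\alpha$. The task is convex Lipschitz learning on the unit $\ell_p$ ball of $\mathbb R^d$, for any fixed $1\le p\le\infty$. Workers are drawn independently from a population. Their preferences have a known distribution, may be arbitrarily correlated with their data, and are not themselves protected. Messages are computed faithfully, and privacy cost is linear in worker-level zero-concentrated differential privacy, charged per message and uncapped. Our formula covers every dimension and every preference distribution. For the worst distribution, hiding the preferences multiplies the budget by about $1+1/(\alpha d^{\kappa})$, where $\kappa=\min\{1/2,3/p,3/q\}$ and $1/p+1/q=1$. The rent therefore becomes negligible, up to logarithms, at dimension $\alpha^{-\max\{2,p/3,q/3\}}$. For $p\in\{1,\infty\}$ no dimension suffices, and contracts fixed before training are near-optimal.**

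***Index Terms*— Federated learning, differential privacy, contracts, information rent, lower bounds.**

## I. Introduction

In federated learning (FL), workers keep their data and send messages computed from it. Differential privacy limits what these messages reveal, but a worker still bears a cost for the remaining leakage. Only she knows how large that cost is.

Sun *et al.* [1] addressed this problem with Pain-FL. In every round a worker signs a contract that names a privacy-preserving level (PPL) $\rho$ and a payment. Her cost is $c\rho$, where $c$ is her privacy preference. They optimized a convergence bound for noisy gradient descent, once with known preferences and once with hidden ones. The gap between the two solutions is the information rent.

That analysis leaves the underlying question open. *How much money does an accurate model require, and how much of it is due to the preferences being hidden?* An answer must range over all contracts and all training protocols.

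The round-by-round format of [1] matters here. Pain-FL repeats one menu, but a server could let each purchase depend on earlier messages. It could then identify workers whose data resemble those of a privacy-sensitive group and buy from these proxies at a fixed unit price. Overstating a preference would gain nothing. However, the server must pay to learn what resemblance means. We show that this price depends on the geometry of the model, and that no truthful mechanism avoids it.

Within the model of Sections III and IV, our contributions are as follows.

- *Budget Characterization:* Theorem 1 gives the least budget, up to polylogarithmic factors and a constant factor in accuracy, for every fixed $p$, every dimension and every preference distribution.
- *Lower Bounds for Adaptive Contracts:* We prove a rent that persists when purchases and payments depend arbitrarily on the messages received. Only Bayesian incentive constraints are assumed.
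- *Mechanism Design:* Our mechanism, Proxy-FL, meets this bound with one posted unit price per worker. Truthful bidding is dominant, and no truthful worker ever loses.
- *Dependence on Geometry:* The worst-case rent ratio falls to a polylogarithmic factor at dimension $\alpha^{-2}$ when $6/5\le p\le6$. The required dimension is polynomially larger outside this range, and at $p=1$ and $p=\infty$ the rent persists in every dimension.

Section II reviews earlier work and Section III collects tools. Section IV gives the model and the main theorem. Sections V and VI prove the lower and upper bounds. Section VII compares the budgets, and Section VIII concludes.

## II. Related Work

Ghosh and Roth [2] introduced markets for differential privacy. Fallah *et al.* [3] designed Bayesian mechanisms for estimating a scalar mean when preferences are independent of data. In FL, Pain-FL [1] and the recent JSAM [4] optimize convergence upper bounds. Roth and Schoenebeck [5] and Chen *et al.* [6] studied surveys with worst-case correlation between costs and data, using linear unbiased estimators. Chen and Zheng [7] removed the prior and allowed bias. In these works the amount bought is determined by bids and random coins. We call such mechanisms *static*. Their rents can be computed by Myerson's method [8], and we use them as a benchmark.

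Closest to our question, Abernethy *et al.* [9] buy whole data points at data-dependent prices. They obtain tight bounds when paying at cost and leave a gap for truthful pricing. Crémer and McLean [10] and Riordan and Sappington [11] remove rents through signals with a known correlation to types. Our server does not know how the data relate to the preferences.

Our techniques also have precedents. Per-message accounting follows privacy odometers [12]. The rate $d/\alpha^2$ without incentives is familiar from compressed optimization [13]. Lemma 3 adapts the information-constrained testing arguments of [14], [15]. Proxy-FL learns a propensity score [16] by boosting, in the manner of multiaccuracy [17]. What is new is the rent formula, the instances that force it, and a boosting scheme whose privacy cost matches it.

## III. Preliminaries

### A. Federated Learning Basics

Fix $p\in[1,\infty]$, let $1/p+1/q=1$, and let $\Theta$ be the unit $\ell_p$ ball of $\mathbb R^d$. Constants may depend on $p$.

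A worker has a type $(c,x)$, where $c>0$ is her preference and $x$ is her dataset. Types are independent draws from a population $\mathcal P$. The loss $\ell(\theta;x)$ is convex on $\Theta$, with a measurable subgradient satisfying $\|g(\theta;x)\|_q\le1$. The server wants to minimize $f(\theta)=\mathbb E\,\ell(\theta;x)$. It knows $\ell$ and the distribution $F$ of $c$, but nothing else about $\mathcal P$.

We use the following standard form of mirror descent. Put
$$\Gamma(v)=\begin{cases}\|v\|_q^2,&p\le2,\\ \min\{\|v\|_q^q,\ d^{1-2/p}\|v\|_2^2\},&p>2.\end{cases}$$

**Lemma 1 (Mirror Descent):** One can choose $\theta_t\in\Theta$ from $v_1,\dots,v_{t-1}$ so that, for all $\theta\in\Theta$,
$$\sum_t\langle v_t,\theta_t-\theta\rangle\le2+O(\ln 3d)\sum_t\Gamma(v_t).$$

*Proof:* Start mirror descent [18] at $0$, with a regularizer $\varphi$ whose Bregman divergence is $\mathcal B_\varphi$. Its regret is at most $\mathcal B_\varphi(\theta,0)+\sum_t[\langle v_t,\theta_t-\theta_{t+1}\rangle-\mathcal B_\varphi(\theta_{t+1},\theta_t)]$.

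For $1<p\le2$, take $\varphi=\|\theta\|_p^2/2$, which is $(p-1)$-strongly convex in $\ell_p$. For $p=1$, use the exponent $1+1/\ln 3d$, whose dual norm is at most $e\|\cdot\|_\infty$. For $2<p<\infty$, take $\varphi=\|\theta\|_p^p+d^{2/p-1}\|\theta\|_2^2$, whose divergence is at least $\Omega(\|\theta-\theta'\|_p^p)+d^{2/p-1}\|\theta-\theta'\|_2^2$. For $p=\infty$, keep only the quadratic term, and note that each summand is also at most $2\|v_t\|_1$. In all cases $\mathcal B_\varphi(\theta,0)\le2$, and Young's inequality bounds the summands. ∎

### B. Differential Privacy

**Definition 1 ($\rho$-zCDP [19]):** A randomizer $Q$ is $\rho$-zero-concentrated differentially private if, for all datasets $x,x'$ and all $\beta>1$, the Rényi divergence of order $\beta$ between $Q(x)$ and $Q(x')$ is at most $\beta\rho$.

The protected unit is thus a worker's whole dataset, whereas [1] protects one record. Letting $\beta\downarrow1$ gives $\mathrm{KL}(Q(x)\|Q(x'))\le\rho$.

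**Lemma 2 (Randomized Response):** Suppose a message with at most $n$ possible values is replaced by a uniform value with probability $e^{-\Lambda}$. The result is $(\Lambda+\ln n)$-zCDP.

*Proof:* Every output has probability between $e^{-\Lambda}/n$ and $1$, so every Rényi divergence is at most $\Lambda+\ln n$. ∎

## IV. System Framework

A mechanism proceeds as follows.

1. The server chooses a finite number $M$ of workers. Each submits a bid, which is a claimed preference.
2. The server makes a bounded number of purchases. For each one it chooses a worker, a level $\rho$ and a $\rho$-zCDP randomizer, and receives the output on her data. These choices may depend on the bids, its coins and all earlier messages.
3. The server outputs $\hat\theta\in\Theta$ and pays $r_m$ to worker $m$. Her utility is $r_m-c_m\rho_m$, where $\rho_m$ is the sum of the levels she sold.

As in [1], workers run the requested randomizers faithfully, bids carry no privacy cost, and PPLs are uncapped. Our upper bounds use the last assumption: one worker may sell a PPL of order $d\ln(2d/\alpha)$.

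**Definition 2 (IR and IC):** A mechanism is individually rational (IR) if truthful bidding has nonnegative expected utility. It is incentive compatible (IC) if no other bid has larger expected utility. Both conditions are required for every type $(c,x)$ and every $\mathcal P$ with marginal $F$, when the other workers bid truthfully.

**Definition 3 (Least Budget):** A budget $B$ suffices for accuracy $\alpha$ if, for every loss, some mechanism satisfies $\mathbb E f(\hat\theta)-\min_\Theta f\le\alpha$ and $\mathbb E\sum_m r_m\le B$ for every $\mathcal P$ with marginal $F$. The infimum of such budgets is denoted by:

- $B_{\rm com}(\alpha)$ under *complete information*, where the server sees the preferences and needs only IR;
- $B_{\rm dyn}(\alpha)$ over all IR and IC mechanisms;
- $B_{\rm sta}(\alpha)$ over *static* IR and IC mechanisms, in which every $\rho_m$ and $r_m$ depends only on bids and coins.

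Clearly $B_{\rm com}\le B_{\rm dyn}\le B_{\rm sta}$.

Let $\bar c(u)=\min\{t:\Pr[c>t]\le u\}$, so that $\Pr[c\ge\bar c(u)]\ge u$. Let $\nu=\max\{4,p,q\}$. For $0<a\le1$ define
$$D(a)=\min\Big\{d\,a^{-2},\ \ d^{\frac{\nu-4}{\nu-2}}a^{-\frac{2\nu}{\nu-2}},\ \ a^{-\nu}\Big\},\tag{1}$$
with $D(a)=da^{-2}$ if $\nu=\infty$. For finite $\nu$, the three terms attain the minimum when $d\le a^{-2}$, when $a^{-2}\le d\le a^{-\nu}$ and when $d\ge a^{-\nu}$, respectively. In the middle range,
$$D(a)=d/b^2,\quad\text{where } b^{\nu-2}=da^\nu\text{ and } a\le b\le1.\tag{2}$$

With $u$ ranging over $U=\{2^{-j}:j\ge1,\ 2^{-j}\ge\alpha\}$, put
$$\Phi_{\rm com}=\max_u\bar c(u)\frac{du^2}{\alpha^2},\qquad \Phi_{\rm sta}=\max_u\bar c(u)\frac{du}{\alpha^2},\qquad \Phi_{\rm dyn}=\Phi_{\rm com}+\max_u\bar c(u)\frac{D(\alpha/u)}{u}.$$

**Theorem 1:** For each $p\in[1,\infty]$ there is a constant $C$ such that, for every $d$, every $F$, every $\alpha\in(0,1/2]$ and each $\star\in\{{\rm com},{\rm sta},{\rm dyn}\}$,
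$$B_\star(\alpha/C)\ge\Phi_\star(\alpha)/C,\qquad B_\star(12\alpha)\le C\ln^C(2d/\alpha)\,\Phi_\star(\alpha).$$
The static and dynamic upper bounds are attained with $\mathrm{poly}(d/\alpha)$ workers by mechanisms in which truthful bidding is dominant and always gives nonnegative utility.

## V. Theoretical Analysis: Budget Versus Accuracy

This section proves the lower bounds. We first show how much privacy must be bought from the expensive workers, and then what this purchase costs.

Fix $u\in U$. Call a worker *expensive* if $c\ge\bar c(u)$. Let $\pi\ge u$ be the probability of this event, and put $a=\alpha/\pi\le1$.

### A. Hard Populations

Choose integers $L,k,s\ge1$ with $n=Lk\le d$ and $s\le\lceil n/2\rceil$, where $s=1$ if $q=\infty$. Choose $0<\omega\le1/2$. Split the first $n$ coordinates into $L$ blocks of size $k$. Under $P_0$, the vector $x$ has uniform signs on one uniformly chosen block and is zero elsewhere. The loss is $\ell(\theta;x)=-k^{-1/q}\langle\theta,x\rangle$.

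Let $z\in\{0,\pm1\}^n$ have $|z|\le s$ nonzero entries. We define $P_z$ by its density with respect to $P_0$, in one of two ways.

- In the *product family*, $L=1$ and the density is $\prod_i(1+\omega z_ix_i)$.
- In the *sine family*, put $k_0=\min\{k,s\}$ and require $k_0\omega^2\le1/2$. The density is
$$1+\tfrac12(\cos\omega)^{k_0-|z|_x}\sin(\omega\langle z,x\rangle),\tag{3}$$
where $|z|_x$ counts the nonzero entries of $z$ in the block of $x$.

In *population $z$*, expensive workers have data from $P_z$ and all others have data from $P_0$. The density (3) is at most $3/2$. This will prevent the server from exposing a cheap worker who claims to be expensive.

We need two facts. First, the mean of $P_z$ is $\gamma z$ with $\gamma\ge\omega/(3L)$. Indeed, $\gamma=\omega$ in the product family, and $\gamma=\sin\omega\,(\cos\omega)^{k_0-1}/(2L)$ in the sine family.

Second, let $|z|=s-1$ and $z_i=0$, and let $\mathbf e_i$ be the $i$-th unit vector. Then
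$$\frac{dP_{z\pm\mathbf e_i}}{dP_z}(x)=1\pm x_ih(x),\qquad |h|\le\omega.\tag{4}$$
Here $h$ does not depend on $i$. It depends on $x$ only through its block and its entries on the support of $z$. In the product family $h=\omega$. In the sine family the two densities agree when $x_i=0$. Otherwise $|z|_x\le k_0-1$, and (4) follows from $\sin(t\pm\omega x_i)=\cos\omega\sin t\pm x_i\sin\omega\cos t$.

### B. Privacy Analysis

Let $\mathcal R_z$ be the expected total PPL bought from expensive workers in population $z$.

**Lemma 3:** Suppose $\mathcal R_z\le n/(100\omega^2)$ whenever $|z|=s-1$. Then some population with $|z|=s$ has expected excess loss
$$\Omega\Big(\pi\,\frac{\omega}{L}\,(s/k)^{1/q}\Big).$$

*Proof:* Fix $z$ with $|z|=s-1$ and work in population $z$. Let $I=\{i\le n:z_i=0\}$, so $|I|\ge n/2$. Let $\tau$ be the transcript, including the preferences $\mathbf c$ and the server's coins. The likelihood of the messages factors over workers. Hence the datasets are independent given $\tau$.

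For $i\in I$, put $\psi_{m,i}=x_{m,i}h(x_m)$ if worker $m$ is expensive, and $\psi_{m,i}=0$ otherwise. Let $\bar\psi_m=\mathbb E[\psi_m\mid\tau]$. Under $P_z$, the coordinates of $I$ within the chosen block are uniform signs independent of $h$. Therefore
$$\mathbb E[e^{\langle v,\psi_m\rangle}\mid\mathbf c]\le e^{\omega^2\|v\|_2^2/2}\quad\text{for all }v.$$
By the Donsker–Varadhan inequality, $\|\bar\psi_m\|_2^2$ is at most $2\omega^2$ times the KL divergence of the posterior of $x_m$ from its law given $\mathbf c$.

For fixed $\mathbf c$, the expectation of this divergence is
$$I(x_m;\tau)\le I(x_m;\tau\mid x_{-m})\le\mathbb E\rho_m.\tag{5}$$
The first inequality uses independence of the datasets. For the second, convexity bounds the conditional information by the expected KL divergence from a run in which $x_m$ is resampled. The chain rule and Definition 1 bound that divergence by the expected sum of her levels.

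Consequently the numbers $V_i=\sum_m\mathbb E\bar\psi_{m,i}^2$ satisfy $\sum_{i\in I}V_i\le2\omega^2\mathcal R_z$. Their average is at most $1/25$.

By (4) and conditional independence, the likelihood ratio of $\tau$ between populations $z\pm\mathbf e_i$ and $z$ is $\prod_m(1\pm\bar\psi_{m,i})$. Since $1+t\ge e^{t-t^2}$ for $t\ge-1/2$, their total variation distance is
$$\mathbb E\Big(1-\prod_m(1\pm\bar\psi_{m,i})\Big)_+\le\mathbb E\Big|\sum_m\bar\psi_{m,i}\Big|+V_i\le\sqrt{V_i}+V_i.$$
The last step uses $\mathbb E\,\bar\psi_{m,i}\bar\psi_{m',i}=\mathbb E\,\psi_{m,i}\psi_{m',i}=0$ for $m\ne m'$. Averaged over $i\in I$, the distance is below $1/4$.

Now draw $z$, then $i\in I$, then a sign, all uniformly, and put $z'=z\pm\mathbf e_i$. Given $z'$, the index $i$ is uniform on its support. The event $z'_i\hat\theta_i>0$ has probability at most $1/2$ in population $z$, and hence at most $3/4$ in population $z'$. So $N=\#\{j:z'_j\hat\theta_j>0\}$ has mean at most $3s/4$ in population $z'$.

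The excess loss there is $\pi\gamma k^{-1/q}(s^{1/q}-\langle\hat\theta,z'\rangle)$. For $q<\infty$, Hölder's and Jensen's inequalities give $\mathbb E\langle\hat\theta,z'\rangle\le\mathbb EN^{1/q}\le(3s/4)^{1/q}$. For $q=\infty$ we have $s=1$ and $\mathbb E\langle\hat\theta,z'\rangle\le\mathbb EN\le3/4$. ∎

### C. Incentive Analysis

**Lemma 4:** An IR mechanism with budget $B$ has $\mathcal R_z\le B/\bar c(u)$. Suppose it is also IC and $\bar c(u)\ge2\bar c(1/2)$. If the mechanism is static, or if $P_z$ is in the sine family, then
$$\mathcal R_z\le6\pi B/\bar c(u).$$

*Proof:* The first claim follows from $\mathbb E\sum_m c_m\rho_m\le B$.

Fix a worker. Let $\rho(c',x)$ and $r(c',x)$ be her expected PPL and payment in population $z$ when she holds $x$ and bids $c'$. For $c\le\bar c(1/2)$ and $c'\ge\bar c(u)$, IC and then IR give
$$r(c,x)\ge r(c',x)-c\,\rho(c',x)\ge(c'-c)\rho(c',x)\ge\tfrac12\bar c(u)\,\rho(c',x).$$
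Average over $x\sim P_0$ and over $c'$ drawn from $F$ conditioned on being expensive. The average of $\rho(c',x)$ is at least $2/3$ of its value under $x\sim P_z$. This holds by (3), or because a static allocation ignores $x$.

With probability at least $1/2$, the worker has $c\le\bar c(1/2)$, and then her data come from $P_0$. All other types receive nonnegative expected payments. Hence
$$\mathbb E r_m\ge\tfrac16\bar c(u)\,\mathbb E[\rho_m\mid m\text{ is expensive}].$$
Summing over $m$ proves the claim. ∎

### D. Proof of the Lower Bounds

Every parameter choice below satisfies
$$\frac\omega L(s/k)^{1/q}\ge a/8.\tag{6}$$
Since $\pi a=\alpha$, Lemma 3 then shows that accuracy $\alpha/C$, for large $C$, forces $\mathcal R_z>n/(100\omega^2)$ for some $z$.

*Complete information and static contracts.* Use the product family with $k=d$, $\omega=a/2$ and $s=\lceil d/2\rceil$, or $s=1$ if $q=\infty$. Lemma 4 gives $B\ge\bar c(u)d\pi^2/(25\alpha^2)$. Thus $B\ge\Phi_{\rm com}/25$ in all three models.

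If $\bar c(u)<2\bar c(1/2)$, then
$$\bar c(u)D(\alpha/u)/u\le\bar c(u)du/\alpha^2\le4\Phi_{\rm com},$$
so these terms are already covered. Assume from now on that $\bar c(u)\ge2\bar c(1/2)$. For a static mechanism, Lemma 4 gives $B\ge\bar c(u)d\pi/(150\alpha^2)$, as required.

*General contracts.* Use the sine family with the parameters below. In the last two rows, $n_0=\min\{d,\lceil a^{-\nu}\rceil\}$ and $b=\min\{1,(da^\nu)^{1/(\nu-2)}\}$.

| Case | $L$ | $k$ | $s$ | $\omega$ |
|---|---|---|---|---|
| $p=1$ | $1$ | $d$ | $1$ | $a/2$ |
| $p=\infty$ | $d$ | $1$ | $\lceil n/2\rceil$ | $a/2$ |
| $\nu=4$, or $\nu<\infty$ and $d\le a^{-2}$ | $1$ | $\min\{d,\lfloor a^{-2}\rfloor\}$ | $\lceil n/2\rceil$ | $a/2$ |
| $4<q<\infty$ and $d>a^{-2}$ | $1$ | $n_0$ | $\lceil b^{-2}/2\rceil$ | $b/2$ |
| $4<p<\infty$ and $d>a^{-2}$ | $\lfloor n_0/k\rfloor$ | $\lceil b^{-2}\rceil$ | $\lceil n/2\rceil$ | $b/2$ |

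Each row satisfies $k_0\omega^2\le1/2$, condition (6), and $n/\omega^2\ge D(a)$. This is immediate in the first three rows. In the last two it follows from
$$b^{-2}\le n_0\le 2n,\qquad b^{\nu-2}/n_0\ge a^\nu/2,\qquad n_0/b^2\ge D(a),$$
because the left side of (6) is at least $\frac14(b^{\nu-2}/n_0)^{1/\nu}$ in both rows.

Lemma 4 now yields
$$B\ge\frac{\bar c(u)D(\alpha/\pi)}{600\,\pi}\ge\frac{\bar c(u)D(\alpha/u)}{600\,u},$$
since $aD(a)$ is nonincreasing. This proves the lower bounds of Theorem 1. ∎

## VI. Design Details of Proxy-FL

For each preference group, Proxy-FL learns a score that predicts membership from a worker's data. It buys gradients from workers whom the score flags, whether or not they belong to the group. Where the score may be inaccurate, it adds a direct correction.

### A. Groups, Features and Parameters

Let $\Lambda=\lceil C_0\ln(2d/\alpha)\rceil$ and $\epsilon=\Lambda^{-C_1}$. In this section, $X\lesssim Y$ means $X\le\Lambda^{O(1)}Y$ with an exponent that depends only on $p$. We fix $C_1$ in Lemma 6. We then take $C_0$ so large that all polynomial quantities below are at most $e^{\Lambda/100}$. These include $d$, $1/\alpha$, $1/a$, the number of rounds $T$ and the number of workers $M$.

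All messages are sent by Lemma 2. A bit is bought at level $2\Lambda$. A subset of $[d]$ with a known size bound $s\ge1$ is bought at level $2s\Lambda$.

*Groups.* A bid $\hat c$ receives the rank $\Pr[c>\hat c]+\xi\Pr[c=\hat c]$, where $\xi$ is uniform on $(0,1)$. Truthful ranks are uniform. For $u\in U$, group $u$ consists of the ranks in $(u,2u]$. It has mass $u$, and its members bid at most $\bar c(u)$.

To *approach a worker for group $u$*, the server takes a worker it has not used before. Let $\chi$ indicate that her bid is at most $\bar c(u)$, and let $y\le\chi$ indicate that she is in group $u$. If $\chi=0$, nothing is bought. Otherwise her messages are paid for at unit price $\bar c(u)$.

Each group has its own parameters
$$a=\epsilon\alpha/u,\qquad D=D(a),$$
and its own score $S_t(x)$, which starts at the constant $\ln u$. Put $w_t=1/(1+e^{-S_t})$. A worker's *flag* $A$ is a Bernoulli bit with mean $w_t(x)$. We set $A=0$ if $\chi=0$.

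*Layers.* In round $t$, expand the entries of $g(\theta_t;x)$ in signed binary. For each sign and each $j=0,\dots,\Lambda$, let $Z(x)$ be the set of coordinates with that sign whose digit of value $2^{-j}$ is one. This *layer* has weight $\lambda=\pm2^{-j}$ and size bound $s=\min\{d,2^{jq}\}$, with $s=d$ if $q=\infty$. Then
$$|Z|\le s,\qquad|\lambda|\le s^{-1/q},\qquad\Big\|g-\sum_{\rm layers}\lambda\mathbf 1_Z\Big\|_q\le\alpha.\tag{7}$$

Each pair of a group and a layer has a *correction set* $H_t\subseteq[d]$, specified below. For each group define
$$\phi_t(x)=\Big\langle\sum_{\rm layers}\lambda\mathbf 1_{Z(x)\setminus H_t},\ \theta_t\Big\rangle.$$
The vector here is dominated entrywise by $|g|$, so $|\phi_t|\le1$. Expand $\phi_t$ in the same way, viewing each signed digit as a subset of $\{1\}$ with $s=1$. The layers and these digits are the group's *features*.

### B. Workflow

Each action below has a positive real *count*. Let $T$ be the sum of all counts, rounded up. In each of $T$ rounds the server independently draws at most one action, each with probability equal to its count divided by $T$.

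1. **Buy.** There is one such action for each group and layer, with count $n/u$, where $n=\min\{D,\,d/(sa^2)\}$. Approach a worker and buy her flag. If $A=1$, also buy $Z$. Set $G_t=(u/n)\lambda A\mathbf 1_Z$.

2. **Correct.** There is one for each group and layer, with count $n'/u$, where $n'=D/s$. Approach a worker and buy her flag and $Z$. Set $Y_t=(y-A)\mathbf 1_Z/n'$, and let $G_t$ be $u\lambda Y_t$ restricted to $H_t$. In other rounds, this group and layer have $Y_t=0$.

3. **Test.** There is one for each group, each feature and each power of two $\zeta\in[1/D,1]$, with count $D\zeta$. Draw $W\subseteq[d]$ by keeping each coordinate independently with probability $1/s$. Approach $\lceil\Lambda/(u\zeta)\rceil$ workers, and buy their flags and the sets $Z\cap W$. A set with more than $\Lambda$ elements is sent as empty.

   For $i\in W$, let $\hat\mu_i$ and $\hat\mu_i'$ be the sample averages of $y\mathbf 1_{i\in Z}/u$ and $A\mathbf 1_{i\in Z}/u$. Put
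$$\eta_i=\frac1{6\Lambda}\cdot\frac{\sqrt{\hat\mu_i}-\sqrt{\hat\mu'_i}}{\sqrt{\hat\mu_i}+\sqrt{\hat\mu'_i}}\quad\text{if }\Big|\sqrt{\hat\mu_i}-\sqrt{\hat\mu'_i}\Big|\ge4\sqrt\zeta,$$
   and $\eta_i=0$ otherwise. Add the function $\sum_{i\in W}\eta_i\mathbf 1_{i\in Z(x)}$ to the group's score.

In Test rounds and idle rounds, $G_t=0$. The server updates $\theta_t$ by Lemma 1 with $v_t=G_t/\alpha$, and outputs the average iterate.

The correction sets follow the first applicable rule. In (R3) and (R4), $b$ is given by (2).

- **(R1)** If $D=da^{-2}$, then $H_t=[d]$.
- **(R2)** If $D=a^{-\nu}$, then $H_t=\emptyset$.
- **(R3)** If $\nu=p$, then $H_t=[d]$ for layers with $s\le b^{-2}$, and $H_t=\emptyset$ for the others.
- **(R4)** If $\nu=q$, then $H_t$ contains each $i$ for which $|\sum_{t''\le t'}Y_{t'',i}|>8\Lambda b$ at some time $t'<t$.

In (R3) and (R4) we have $4<\nu<\infty$. Outside (R1) we have $D\ge a^{-4}$.

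*IR and IC.* A worker is approached at most once, for a group chosen independently of her bid. Her utility is $\chi(\bar c(u)-c)\rho$, where $\rho$ is the total level she would sell if $\chi=1$. This level does not depend on her bid. Truthful bidding is therefore weakly dominant and gives nonnegative utility in every realization.

### C. Accuracy of the Scores

Fix a group, a feature and the history before round $t$. With expectations over a fresh worker and her flag, define
$$\mu_i=\frac{\mathbb E[y\mathbf 1_{i\in Z}]}u,\qquad\mu_i'=\frac{\mathbb E[A\mathbf 1_{i\in Z}]}u,$$
$$\Delta_{t,i}=\mu_i-\mu'_i,\qquad\sigma_i=\mu_i+\mu'_i,\qquad e_i=\big(\sqrt{\mu_i}-\sqrt{\mu'_i}\big)^2,\qquad K_t=\frac1s\sum_ie_i^2.$$
Note that $\Delta_{t,i}^2\le2e_i\sigma_i$ and $e_i\le\sigma_i$.

We analyze an *ideal run*, which differs from the real one in three ways.

- Messages are never replaced or truncated. In particular, $\mathbb E[Y_t\mid\text{past}]=\Delta_t/T$.
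- Only good tests change a score. A test is *good* if $\Pr_x[|Z(x)\cap W|>\Lambda]\le e^{-\Lambda/2}$, and all $\sqrt{\hat\mu_i}$ and $\sqrt{\hat\mu'_i}$ are within $\sqrt\zeta$ of $\sqrt{\mu_i}$ and $\sqrt{\mu'_i}$.
- In (R4), each running sum of the $Y_{t,i}$ is projected, before the threshold is checked, to within $4\Lambda b$ of the corresponding sum of the $\Delta_{t,i}/T$.

**Lemma 5:** In the ideal run, $\mathbb E[y+A\mid\text{past}]\le u\Lambda$ in every round. Hence
$$\sigma_i\le\Lambda,\qquad\sum_i\sigma_i\le\Lambda s.\tag{8}$$
For every feature, $\bar K=\frac1T\sum_tK_t$ satisfies $\mathbb E\bar K\lesssim1/D$. The real and ideal runs agree except with probability at most $\alpha$.

*Proof:* *Most tests are good.* For each $x$ we have $\mathbb E\,e^{|Z\cap W|}\le e^{e-1}$, so $\Pr_W[|Z\cap W|>\Lambda]\le6e^{-\Lambda}$. For the average $\hat\beta$ of $N$ Bernoulli variables with mean $\beta$, the Chernoff bound gives $\Pr[|\hat\beta^{1/2}-\beta^{1/2}|\ge\delta]\le2e^{-N\delta^2}$. By Markov's inequality and a union bound, a test is bad with probability at most $6e^{-\Lambda/2}+4de^{-\Lambda}\le e^{-\Lambda/3}$.

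*A good test makes progress.* Consider the logistic potential
$$\Psi(S)=\frac1u\,\mathbb E\big[\chi\,(\ln(1+e^{S(x)})-yS(x))\big]\ge0.$$
Initially $\Psi\le1+\ln(1/\alpha)$. For $|\delta|\le1$ we have
$$\ln(1+e^{S+\delta})-\ln(1+e^S)\le w\delta+w\delta^2.$$
For arbitrary $\delta$, the left side is at most $w\delta+2|\delta|$.

Apply this to $\delta(x)=\sum_i\eta_i\mathbf 1_{i\in Z(x)}$. When $|Z\cap W|\le\Lambda$, we have $|\delta|\le1$ and $\delta^2\le\Lambda\sum_i\eta_i^2\mathbf 1_{i\in Z}$. In every case $|\delta|\le d$. A good test therefore changes $\Psi$ by at most
$$\sum_{i\in W}\big(-\eta_i\Delta_{t,i}+\Lambda\eta_i^2\mu'_i\big)+e^{-\Lambda/3}.\tag{9}$$

If $\eta_i\ne0$, the true difference and sum of the square roots are between $1/2$ and $3/2$ times their estimates. Thus
$$\eta_i=\frac{\beta_i}{6\Lambda}\cdot\frac{\sqrt{\mu_i}-\sqrt{\mu'_i}}{\sqrt{\mu_i}+\sqrt{\mu'_i}}\quad\text{for some }\beta_i\in[1/3,3].$$
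The corresponding summand of (9) is at most $-\beta_i(1-\beta_i/6)e_i/(6\Lambda)\le-e_i/(36\Lambda)$. Moreover, every $i\in W$ with $e_i\ge36\zeta$ has $\eta_i\ne0$.

It follows that $\Psi\le1+\ln(1/\alpha)+Te^{-\Lambda/3}\le\Lambda-2$ throughout. Since $\ln(1+e^S)\ge w$, we have $\mathbb E[\chi w]\le u(1+\Psi)$. This proves the first claim and (8).

*Summing the progress.* Each coordinate lies in $W$ with probability $1/s$. Bad tests and the last term of (9) reduce the total expected progress by at most $T(d+1)e^{-\Lambda/3}\le1$. Since $\Psi\ge0$, every feature satisfies
$$\mathbb E\,\frac1T\sum_t\sum_\zeta\frac{D\zeta}s\sum_ie_i\mathbf 1\{e_i\ge36\zeta\}\le36\Lambda^2.$$
If $e_i\ge72/D$, some available $\zeta$ satisfies $e_i/(72\Lambda)\le\zeta\le e_i/36$. By (8), the other coordinates contribute at most $72\Lambda/D$ to $K_t$. Hence $\mathbb E\bar K=O(\Lambda^3/D)$.

*Coupling.* Freedman's inequality [20] states that a martingale with increments bounded by $J$ and total conditional variance at most $V$ ever leaves $[-\delta,\delta]$ with probability at most $2\exp(-\delta^2/(2V+2J\delta/3))$.

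In (R4) we have $n'\ge b^{-2}$. So $\sum_t(Y_{t,i}-\Delta_{t,i}/T)$ has $J=2b^2$ and, by (8), $V=\Lambda b^2$. A given projection is ever active with probability at most $2e^{-2\Lambda}$. A union bound over projections, bad tests, and replaced or truncated messages gives total probability at most $\alpha$. ∎

### D. Convergence Analysis

**Lemma 6:** For sufficiently large $C_1$, Proxy-FL has expected excess loss at most $12\alpha$.

*Proof:* The excess loss is always at most $2$. By Lemma 5, it suffices to prove the bound $10\alpha$ in the ideal run. There,
$$\mathbb E[G_t\mid\text{past}]=\frac1T\sum_u\sum_{\rm layers}u\lambda\big(\mu-\Delta_t\mathbf 1_{H_t^c}\big).$$
The groups omit mass less than $2\alpha$. Together with (7), this shows that $\sum u\lambda\mu$ is within $3\alpha$ of the subgradient $\mathbb E\,g(\theta_t;x)$ in $\ell_q$.

For each group and layer put $R=\frac1T\sum_t\Delta_t\mathbf 1_{H_t^c}$. Convexity and Lemma 1 bound the expected excess loss by
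$$8\alpha+\alpha\Lambda\sum_t\mathbb E\,\Gamma(G_t/\alpha)+\sum_uu\,\mathbb E\Big[\frac1T\sum_t\frac{|\mathbb E[(y-A)\phi_t\mid\text{past}]|}u+\sum_{\rm layers}\|\lambda R\|_q\Big].\tag{10}$$
We show that the expectation of each bracket is $\lesssim a$, and that $\sum_t\mathbb E\,\Gamma(G_t/\alpha)\lesssim\epsilon$.

*1) The scalar term.* Under (R1), the whole bracket is zero. Otherwise, each digit of $\phi_t$ has $|\Delta_t|\le\sqrt{2\Lambda}\,K_t^{1/4}$. The omitted digits contribute at most $\Lambda2^{-\Lambda}\le a$. By Lemma 5 and Jensen's inequality, the scalar term has expectation $\lesssim D^{-1/4}+a\le2a$.

*2) The vector term under (R2).* Put $\vartheta=q/\nu=\min\{1,\ q/4,\ q-1\}$. Using $e_i\le\sigma_i\le\Lambda$,
$$|\Delta_{t,i}|^q\le(2e_i\sigma_i)^{q/2}\lesssim e_i^{2\vartheta}\sigma_i^{q-2\vartheta}\lesssim e_i^{2\vartheta}\sigma_i^{1-\vartheta}.$$
Hölder's inequality, (7) and (8) give $\|\lambda\Delta_t\|_q^q\lesssim K_t^\vartheta$. Therefore $\mathbb E\|\lambda R\|_q\lesssim D^{-1/\nu}=a$. The three restrictions on $\vartheta$ in this calculation explain the definition of $\nu$.

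*3) The vector term under (R3).* Only layers with $s>b^{-2}$ contribute. Since $p>4$, Hölder's inequality gives
$$\|\Delta_t\|_q^2\le2\|\sigma\|_1\|e\|_{p/(p-2)}\le2\Lambda s\,d^{1/2-2/p}(sK_t)^{1/2}.$$
Thus $\|\lambda\Delta_t\|_q^2\lesssim(d/s)^{1/2-2/p}K_t^{1/2}$. By (2),
$$\mathbb E\|\lambda R\|_q^2\lesssim(db^2)^{1/2-2/p}(b^2/d)^{1/2}=a^2.$$

*4) The vector term under (R4).* Put $N_i=(\frac1T\sum_t\Delta_{t,i}^4)^{1/4}$. Then $\sum_iN_i^4\lesssim s\bar K$, and every partial sum of the $\Delta_{t,i}/T$ is at most $N_i$ in absolute value.

Before the threshold is crossed, that partial sum is at most $12\Lambda b$ in absolute value. One round changes it by at most $1/n'\le b^2$. When the threshold is crossed, it is at least $4\Lambda b$ in absolute value. Consequently
$$|R_i|\le\min\{N_i,13\Lambda b\},\qquad|H_t|\le\sum_iN_i^4/b^4\lesssim s\bar K/b^4.\tag{11}$$
By (2), $\mathbb E\|\lambda R\|_q^q\lesssim b^{q-4}/D=a^q$.

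*5) The sampling term.* Consider a Buy action, or a Correct action with $H_t=[d]$, and write its count as $N/u$. By Lemma 5, it produces at most $N\Lambda$ nonzero vectors in expectation. Each has the form $G_t/\alpha=\pm\epsilon\lambda\mathbf 1_Z/(Na)$. By (7), the action contributes at most $\Lambda\epsilon\,\Gamma_N$ to $\sum_t\mathbb E\,\Gamma(G_t/\alpha)$, where
$$\Gamma_N=\frac1{Na^2}\quad(p\le2),\qquad\Gamma_N=\min\Big\{\frac{N^{1-q}}{a^q},\ \frac{(d/s)^{1-2/p}}{Na^2}\Big\}\quad(p>2).$$
In every case that occurs, $\Gamma_N\le1$:

- If $N=d/(sa^2)$, this follows from $s\le d$. This covers both actions under (R1).
- If $N=D$ and $p\le2$, use $D\ge a^{-2}$.
- If $N=D$ and $p>2$ under (R2), use $D\ge a^{-p}$ in the first term.
- Under (R3), the second term is at most $d^{-2/p}b^{2-4/p}/a^2=1$. This holds for $N=D$, and for $N=D/s$ with $s\le b^{-2}$.

It remains to treat Correct under (R4). There,
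$$\Gamma(G_t/\alpha)\le\Big(\frac{\epsilon}{an'}\Big)^2(|H_t|/s)^{2/q}(y-A)^2.$$
The set $H_t$ is determined by the past. Lemma 5, (11) and $n'\ge b^{-2}$ bound the total expected contribution by
$$\lesssim(\epsilon/a)^2\,b^2\,(Db^4)^{-2/q}=\epsilon^2.$$

There are $\lesssim1$ groups and layers, and $ua=\epsilon\alpha$. Hence (10) is at most $8\alpha+\Lambda^{O(1)}\epsilon\alpha$. For large $C_1$ this is at most $10\alpha$. ∎

### E. Proof of the Upper Bounds

*General contracts.* Fix a group, and count the expected PPL bought in the real run.

- A Test action uses at most $D\zeta\cdot\lceil\Lambda/(u\zeta)\rceil\cdot4\Lambda^2\lesssim D/u$.
- A Correct action uses at most $(n'/u)\cdot4s\Lambda\lesssim D/u$.
- In a Buy action, Lemma 5 shows that the received flag is one with probability at most $u\Lambda+2\alpha\lesssim u$. The action therefore uses $\lesssim n/u+ns\le D/u+d/a^2$.There are $\lesssim1$ actions per group, all paid at unit price $\bar c(u)$. The total expected payment is thus
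$$\lesssim\sum_{u\in U}\bar c(u)\big(d/a^2+D(a)/u\big).$$
Replacing $a=\epsilon\alpha/u$ by $\alpha/u$ changes each term by at most a fixed power of $1/\epsilon$. Together with Lemma 6, this proves the bound on $B_{\rm dyn}$. All counts and batch sizes are polynomial in $d/\alpha$, so $M$ is too.

*Static contracts.* Keep only the Correct actions, with $A\equiv0$, $H_t=[d]$ and $n'=d/(sa^2)$. Levels and payments now depend only on bids and coins. The proof of Lemma 6 under (R1) applies unchanged. Group $u$ costs $\lesssim\bar c(u)d/(ua^2)$, which gives the bound on $B_{\rm sta}$.

*Complete information.* Run the static mechanism, but buy only from workers with $y=1$. The vectors $G_t$ are unchanged, and group $u$ costs $\lesssim\bar c(u)d/a^2$. This completes the proof of Theorem 1. ∎

*Remark 1 (Strict Incentives):* The mechanisms above leave a worker indifferent among all bids below her unit price. To remove this indifference, draw an independent exponential unit price for each worker and buy an arbitrarily small extra PPL if her bid is below it. Truthful bidding then uniquely maximizes her expected utility.

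*Remark 2 (Communication Costs):* Theorem 1 also holds when the server specifies the length of each message and $\rho_m$ counts transmitted bits. The lower bounds use privacy only through (5), which holds for expected length by the chain rule. In the upper bounds, each message has length at most a constant times its level.

## VII. Performance Evaluation

Our evaluation is analytical. We compare the three budgets, with $\kappa=\min\{1/2,3/p,3/q\}$.

**Corollary 1:** The quantities in Theorem 1 satisfy the following.

1. For every $F$, we have $\Phi_{\rm dyn}\le\big(1+1/(\alpha d^\kappa)\big)\Phi_{\rm com}$.
2. If $\Pr[c>t]=t^{-1/2}$ for $t\ge1$, then for all sufficiently small $\alpha$, up to factors $\mathrm{polylog}(d/\alpha)$,
$$B_{\rm com}\approx\frac d{\alpha^2},\qquad B_{\rm dyn}\approx\frac d{\alpha^2}+\frac{d^{1-\kappa}}{\alpha^3},\qquad B_{\rm sta}\approx\frac d{\alpha^3}.$$
3. If $p\in\{1,\infty\}$, then $\Phi_{\rm sta}\le\Phi_{\rm dyn}$ for every $F$.

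*Proof:* With $a=\alpha/u$,
$$\bar c(u)\frac{D(a)}u=\bar c(u)\frac{du^2}{\alpha^2}\cdot\frac{a^3D(a)}{\alpha d}.\tag{12}$$
For finite $\nu$, the function $a^3D(a)$ increases up to $a=d^{-1/2}$ and decreases after $a=d^{-1/\nu}$. Between these points it is a monomial, with endpoint values $d^{1/2}$ and $d^{1-3/\nu}$. For $\nu=\infty$ it equals $da$. In all cases its maximum is $d^{1-\kappa}$, attained at some $a_*\ge d^{-\kappa}$. This proves the first claim.

In the second claim, $\bar c(u)=u^{-2}$, which gives $\Phi_{\rm com}$ and $\Phi_{\rm sta}$ directly. If $a_*\ge2\alpha$, some $u\in U$ has $\alpha/u\in(a_*/2,a_*]$, and (12) is at least $d^{1-\kappa}/(8\alpha^3)$. Otherwise $d^{1-\kappa}/\alpha^3\le2d/\alpha^2$. All three expressions change by constant factors when $\alpha$ does, so Theorem 1 applies.

The third claim follows from $D(a)=da^{-2}$. ∎

The first two claims identify the worst-case ratio of $B_{\rm dyn}$ to $B_{\rm com}$, up to logarithms and a constant factor in accuracy.

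| Geometry | Worst-case ratio | Dimension at which it becomes polylogarithmic |
|---|---|---|
| $6/5\le p\le6$ | $1+1/(\alpha\sqrt d)$ | $\alpha^{-2}$ |
| $1<p<6/5$ | $1+1/(\alpha d^{3/q})$ | $\alpha^{-q/3}$ |
| $6<p<\infty$ | $1+1/(\alpha d^{3/p})$ | $\alpha^{-p/3}$ |
| $p\in\{1,\infty\}$ | $1/\alpha$ | none |

For static contracts the worst-case ratio is about $1/\alpha$ in every row, since $\Phi_{\rm sta}\le\Phi_{\rm com}/\alpha$ and the second claim attains this.

## VIII. Conclusion

For convex Lipschitz learning on $\ell_p$ balls with linear worker-level privacy costs, we determined the least budget over all truthful mechanisms and interactive protocols, up to polylogarithmic factors and a constant factor in accuracy. Hidden preferences add the term $\max_u\bar c(u)D(\alpha/u)/u$ to the complete-information budget. Proxy-FL attains this bound, and a family of bounded-density populations shows that it is necessary. The corresponding budgets for non-convex losses, capped PPLs and record-level privacy with many records per worker are not determined here.
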